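# All That the Pan Can Hold: Near-optimality of Knockoffs among Methods with Independent Null Statistics

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-X knockoffs control the false discovery rate because they produce statistics whose null signs are independent coin flips. The construction has a price: its parameter $s$ must obey $\operatorname{diag}\{s\}\preceq 2\Sigma$, which can leave the knockoffs almost identical to the original variables. We ask whether another way of producing coin flips, or independent p-values, could avoid this price. For Gaussian covariates with arbitrary covariance and a sparse linear or logistic response, it cannot. We bound the discoveries of every such method, even one designed with knowledge of the true coefficients, by the number of signals that a feasible $s$ can expose. Gaussian knockoffs attain this bound with a constant factor more observations when each signal is individually visible and $s$ is tuned to the coefficients. Dropping either condition costs a factor $\log p$. For fixed designs, no system of conditionally valid e-values collects more than $\sqrt{2\pi e}$ times the total evidence of the best knockoffs. The proofs rest on an inequality for hypotheses that become true one at a time along a path of models.

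**Keywords.** False discovery rate (FDR), knockoff filter, independent p-values, e-values, power bounds, Rényi divergence

## 1 Introduction

### 1.1 How much can the pan hold?

The guarantee of Candès, Fan, Janson and Lv (2018) has two parts. Their Lemma 3.3 shows that the null signs of the feature statistics $W_1,\dots,W_p$ are fair coins, independent of one another and of everything else in $W$. Their Theorem 3.4 then applies the threshold of Barber and Candès (2015), which uses nothing but the coins. Knockoff variables are thus one device for manufacturing independence.

This device can be expensive. For covariates $X\sim\mathcal N(0,\Sigma)$, the separation $s_j=\frac12\mathbb E(X_j-\tilde X_j)^2$ must satisfy

$$s\ge0,\qquad \operatorname{diag}\{s\}\preceq2\Sigma. \tag{1.1}$$

The variables therefore compete for a common resource. The conditional randomization test (CRT), introduced in the same paper, faces no such competition, but its p-values are dependent.

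It is natural to wonder whether (1.1) belongs to the device or to the goal. One could consult the response before building the statistics, settle for coins biased against discovery, or dispense with artificial variables altogether. *Is there a much better way to flip the coins?*

### 1.2 A first look at the results

For a coefficient vector $\beta$ and $m>0$, define

$$K(m)=\max_{s\text{ obeying (1.1)}}\#\{j:\ m\,s_j\beta_j^2\ge1\}. \tag{1.2}$$

Informally, $K(m)$ is the largest number of signals that $m$ observations can tell apart from their knockoffs.

Call a method *conditionally valid* if each null sign or p-value remains valid given all the others (Definition 2.1). This is the standard independence hypothesis behind both the knockoff threshold and the BHq procedure of Benjamini and Hochberg (1995). Let $R$ be the number of discoveries that either rule makes from $n$ observations. In linear and logistic models with at most $n$ nonnulls, we prove the following.

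- **An upper bound.** Every conditionally valid method obeys
$$(1-q-\varepsilon)\,\mathbb E R\le K(Cn\log p)+C,$$
where $q$ is the target FDR and $C$ depends only on $\varepsilon$. The logarithm disappears if every signal is individually visible (Theorem 4.1).
- **Attainment.** Gaussian knockoffs make nearly $K(m)$ true discoveries from $O(m)$ observations when tuned to $\beta$. An efficient algorithm that does not know $\beta$ does so from $O(m\log p)$ observations (Theorem 4.4). These constants depend on a bound on the signal-to-noise ratio.
- **An explicit constant.** For a fixed design, a comparison of total evidence holds with the constant $\sqrt{2\pi e}<4.14$. It involves no selection rule and no assumption on $\beta$ (Theorem 3.3).

All comparisons hold instance by instance, at each $\Sigma$ and $\beta$. Up to the stated factors, (1.1) is the price of independence itself.

### 1.3 Relationship with power analyses of knockoffs

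Weinstein, Barber and Candès (2017) and Liu and Rigollet (2019) analyze particular knockoff filters. Katsevich and Ramdas (2022) identify the best signs for given knockoffs, while Gimenez and Zou (2019) and Spector and Janson (2022) improve the choice of $s$.

The closest work is that of Li and Fithian (2021). They show that fixed-X knockoffs amount to adding Gaussian noise that whitens the least-squares estimator, and they deduce upper bounds on the power of every fixed-X knockoff filter. Their argument relies on this representation. We assume no representation of the method, allow random designs and binary responses, and match the bound at every $\Sigma$.

There are good reasons to study the larger class. Barber, Candès and Samworth (2020) and Li and Candès (2021) bound the FDR through the law of one null statistic given the others. Zhang (2026) shows how badly the knockoff threshold can fail without control of this law. The same coins also support other guarantees, such as the boundary FDR control of Soloff (2026).

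### 1.4 Obstacles to the usual argument

Take $\Sigma=I-\mathbf 1\mathbf 1^\top/(p+1)$, the random-design version of the leading example of Li and Fithian. Let the response be linear, with

$$\beta_j=(1+j/k)/\sqrt k\quad(j\le k),\qquad \beta_j=0\quad(j>k). \tag{1.3}$$

Each variable has conditional variance $1/2$ given the others, so the CRT with a Bonferroni correction finds all $k$ signals once $n$ is a large multiple of $k\log p$. On the other hand, (1.1) gives $\sum_js_j\le2\cdot\mathbf 1^\top\Sigma\mathbf 1\le2$, whence $K(m)\le8m/k$. By Theorem 4.1, every conditionally valid method makes $O(\log p)$ discoveries on average at that sample size. It needs $n$ of order $k^2$ to find a fixed fraction of the signals.

The usual way to prove such a statement is to find a nearby model in which a whole set $J$ of signals is null. Their signs are then all positive with probability at most $2^{-|J|}$, which is informative if the Kullback–Leibler divergence is $O(|J|)$. In our example, the smallest such divergence is

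$$\frac n2\min_c\Big\{c^2+\sum_{j\in J}(\beta_j-c)^2\Big\}\ \ge\ \max\Big\{\frac n{4k},\ \frac{n(|J|^3-|J|)}{24k^3}\Big\}.$$

Once $n\gg k^{5/3}$, this is not $O(|J|)$ for any nonempty $J$.

We instead follow a path, here $\beta-t\mathbf 1$, along which the coefficients vanish one at a time. No two of the $k$ hypotheses are ever true together. Even so, the path constrains a conditionally valid method almost as strongly as if they all were.

### 1.5 Outline of the paper

- Section 2 defines the class of methods.
- Section 3 proves the crossing inequality, applies it to total evidence, and constructs the paths.
- Section 4 proves the bound on discoveries and shows that knockoffs attain it.
- Section 5 examines which assumptions can be relaxed.
- Section 6 lists open questions.

## 2 Problem statement

We observe $n$ i.i.d. copies of $(X,Y)$, collected in $(\boldsymbol X,y)$. Here $X\sim\mathcal N(0,\Sigma)$ has dimension $p\ge3$, and $\Sigma$ is known and positive definite. We write $\Omega=\Sigma^{-1}$.

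Under the parameter $\theta\in\mathbb R^p$, the conditional density of $Y$ with respect to a fixed base measure is

$$\exp\{y\,X^\top\theta-\psi(X^\top\theta)\}.$$

We take $\psi(\eta)=\eta^2/2$ (the linear model with unit noise variance) or $\psi(\eta)=\log(1+e^\eta)$ (the logistic model). In both cases $0<\psi''\le1$, and variable $j$ is null exactly when $\theta_j=0$. The joint law of the data and of any auxiliary randomness is $\mathbb P_\theta$. Power is evaluated at $\theta=\beta$, and the target FDR is $q\in(0,1/2]$.

**Definition 2.1.** A method that outputs p-values $P_1,\dots,P_p$ and side information $V$ is **conditionally valid** if, for every $\theta$ and every $j$ with $\theta_j=0$,

$$\mathbb P_\theta(P_j\le\alpha\mid V,P_{-j})\le\alpha\qquad\text{for all }\alpha\in[0,1]. \tag{2.1}$$

A vector of signed statistics $W$ is conditionally valid if (2.1) holds with $V=(|W_1|,\dots,|W_p|)$, where $P_j=1/2$ if $W_j>0$ and $P_j=1$ otherwise.

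All model-X knockoff statistics qualify, by the proof of Lemma 3.3 in Candès et al. (2018). Definition 2.1 asks for much less than knockoffs deliver. The coins may be conservative, and the method may use the response in any way. It may be designed with knowledge of $\beta$, and it need only be valid within the parametric model.

We consider two selection rules.

- For signed statistics, $\hat{\mathcal S}=\{j:W_j\ge\tau\}$, where $\tau$ is the knockoff or knockoff+ threshold. This is the smallest nonzero magnitude at which $\#\{j:W_j\le-\tau\}$, increased by one for knockoff+, is at most $q\,\#\{j:W_j\ge\tau\}$.
- For p-values, $\hat{\mathcal S}$ is the output of BHq at level $q$.

In either case, $R=|\hat{\mathcal S}|$.

## 3 Methodology

### 3.1 The crossing inequality

We first record how close nearby models are.

**Lemma 3.1.** *Let $\lambda>1$ and $d^2=(\theta-\theta')^\top\Sigma(\theta-\theta')$. If $\lambda(\lambda-1)d^2\le1/2$, then*

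$$\log\mathbb E_{\theta'}\big(d\mathbb P_\theta/d\mathbb P_{\theta'}\big)^\lambda\le n\lambda(\lambda-1)d^2. \tag{3.1}$$

*For a fixed design with $\boldsymbol X^\top\boldsymbol X=n\Sigma$, the bound holds with the right-hand side halved and without restriction on $d$.*

*Proof.* Condition on one row, and put $\eta=X^\top\theta'$ and $h=X^\top(\theta-\theta')$. The conditional moment of its likelihood ratio is

$$\exp\{\psi(\eta+\lambda h)-\lambda\psi(\eta+h)+(\lambda-1)\psi(\eta)\}.$$

Since $\eta^2/2-\psi(\eta)$ is convex, this is at most $\exp\{\lambda(\lambda-1)h^2/2\}$. Multiplying over rows proves the fixed-design claim. For $h\sim\mathcal N(0,d^2)$, the expectation of this bound is $(1-\lambda(\lambda-1)d^2)^{-1/2}$. Finally, $(1-x)^{-1/2}\le e^x$ on $[0,1/2]$. ∎

The next lemma is the heart of the paper. It makes no reference to regression.

**Lemma 3.2 (crossing inequality).** *Let $(\mathbb P_t)_{0\le t\le1}$ be mutually absolutely continuous laws, and fix $\rho>0$ and $\ell\ge0$. Suppose that for all $0\le u<t\le1$, with $\lambda=(\rho+t)/(t-u)$,*

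$$\log\mathbb E_t(d\mathbb P_u/d\mathbb P_t)^\lambda\le\lambda(\lambda-1)(t-u)^2\ell.$$

*Let $E_1,\dots,E_k\ge0$ be random variables such that $\mathbb E_{t_j}[E_j\mid E_{-j}]\le1$ for some times $t_j\in[0,1]$. Then*

$$\mathbb E_0\prod_{j=1}^kE_j^{\,\rho/(\rho+t_j)}\le e^{\rho\ell}. \tag{3.2}$$

*Proof.* For $F\ge0$, set $N_t(F)=(\mathbb E_tF^{\rho+t})^{1/(\rho+t)}$. Hölder's inequality, with the conjugate exponents $(\rho+t)/(\rho+u)$ and $\lambda$, gives

$$\mathbb E_uF^{\rho+u}\le N_t(F)^{\rho+u}\exp\{(\lambda-1)(t-u)^2\ell\}.$$

Because $(\lambda-1)(t-u)=\rho+u$, this says that

$$N_u(F)\le e^{(t-u)\ell}N_t(F). \tag{3.3}$$

Relabel so that $t_1\le\dots\le t_k$. Put $F_j=\prod_{i\ge j}E_i^{1/(\rho+t_i)}$ and $F_{k+1}=1$. At time $t_j$, the variable $E_j$ appears with exponent exactly one, so

$$\mathbb E_{t_j}F_j^{\rho+t_j}=\mathbb E_{t_j}\big[E_jF_{j+1}^{\rho+t_j}\big]\le\mathbb E_{t_j}F_{j+1}^{\rho+t_j}.$$

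Thus $N_{t_j}(F_j)\le N_{t_j}(F_{j+1})$. Alternating this inequality with (3.3) yields $N_0(F_1)\le e^{t_k\ell}\le e^\ell$, which is (3.2). ∎

Step (3.3) is a form of the Harnack inequality of Wang (1997). Iterating Hölder's inequality with a moving exponent is also familiar from group privacy (Bun and Steinke, 2016). The new step is to discharge one factor at each crossing, at no cost.

### 3.2 Total evidence

In this subsection the response is linear and the design is fixed, with $\boldsymbol X^\top\boldsymbol X=n\Sigma$. Call $E_1,\dots,E_p\ge0$ *conditionally valid e-values* if $\mathbb E_\theta[E_j\mid E_{-j}]\le1$ whenever $\theta_j=0$. For example, under (2.1) one may take $E_j=f(P_j)$ for any nonincreasing probability density $f$ on $[0,1]$.

Fixed-X knockoffs, or equivalently the whitening of Li and Fithian (2021), provide independent variables $T_j\sim\mathcal N(s_j\theta_j,\,2s_j/n)$ for any $s$ obeying (1.1). The likelihood ratio of $T_j$ for $\beta_j$ against $0$ has expected logarithm $ns_j\beta_j^2/4$ at $\beta$. Knockoffs therefore attain the total evidence

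$$\mathcal I(\beta)=\max_{s\text{ obeying (1.1)}}\ \frac n4\sum_js_j\beta_j^2.$$

**Theorem 3.3.** *For every $\Sigma$, every $\beta$, and all conditionally valid e-values,*

$$\sum_j\big(\mathbb E_\beta\log E_j\big)_+\le\sqrt{2\pi e}\ \mathcal I(\beta).$$

*Proof.* Let $I_j=\mathbb E_\beta\log E_j$. Lemma 3.2 with a single factor shows that $E_j$ has a finite moment of positive order, so $I_j\in[-\infty,\infty)$. Retain only the indices with $I_j>0$. By Jensen's inequality, they have $\beta_j\ne0$.

Fix $v\in\mathbb R^p$ and follow the path $\beta-tv$. If $v_j/\beta_j\ge1$, variable $j$ is null at time $t_j=\beta_j/v_j\in(0,1]$. By Lemma 3.1, the crossing inequality applies for every $\rho$, with $\ell=nv^\top\Sigma v/2$. Apply Jensen's inequality to (3.2), divide by $\rho$, and let $\rho\downarrow0$. This gives

$$\sum_jI_j\,\frac{v_j}{\beta_j}\,\mathbf 1\Big\{\frac{v_j}{\beta_j}\ge1\Big\}\le\frac n2v^\top\Sigma v. \tag{3.4}$$

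By semidefinite duality, with both programs strictly feasible,

$$\mathcal I(\beta)=\min\Big\{\frac n2\operatorname{tr}(\Sigma Z):\ Z\succeq0,\ Z_{jj}\ge\beta_j^2\text{ for all }j\Big\}.$$

Average (3.4) over $v\sim\mathcal N(0,Z)$ for an optimal $Z$. The right-hand side becomes $\mathcal I(\beta)$. The ratio $v_j/\beta_j$ is centered Gaussian with standard deviation $\sigma_j\ge1$. With $\phi$ the standard normal density, the coefficient of $I_j$ becomes $\sigma_j\phi(1/\sigma_j)\ge\phi(1)=(2\pi e)^{-1/2}$. ∎

The last step is Gaussian rounding, in the manner of Goemans and Williamson (1995).

### 3.3 Constructing knockoffs and paths together

To count discoveries, we need an integer version of this duality. The following search returns a feasible $s$. The condition under which it stops provides a short path for the variables it leaves out.

> **Algorithm 1: Exchange search.**
>
> **Input:** $b\in\mathbb R^p$ and $m>0$.
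>
> Let $H=\{j:mb_j^2\ge\Omega_{jj}\}$, and put $s_j=1/(mb_j^2)$ for $j\in H$. For $A\subseteq H$, let $S_A$ be the diagonal matrix with entries $s_j$ on $A$ and zero elsewhere, and define
> $$x_j=s_j\big[(2\Sigma-S_A)^{-1}\big]_{jj}\qquad(j\in H).$$
>
> **Loop:** Start from $A=\varnothing$. As long as possible, add one $j\in H\setminus A$ with $x_j<2/3$, or remove one $j\in A$ with $x_j>4$.
>
> **Output:** $A$ and $S_A$.

**Lemma 3.4.** *Algorithm 1 stops within $7p$ steps, and its output obeys $S_A\prec2\Sigma$. Moreover, there is a centered Gaussian vector $g$ such that*

$$\operatorname{Var}(g_j)\ge b_j^2/3\quad(j\in H\setminus A),\qquad \mathbb E\,g^\top\Sigma g\le4|A|/m. \tag{3.5}$$

*Proof.* Adding an index with $x_j<1$ keeps $2\Sigma-S_A$ positive definite, as does any removal. Consider the potential $4^{|A|}\det(2\Sigma-S_A)/\det(2\Sigma)$, which starts at one and never exceeds $4^p$. An addition multiplies it by $4(1-x_j)>4/3$, and a removal by $(1+x_j)/4>5/4$. There are therefore at most $p\log4/\log(5/4)<7p$ steps.

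At termination, let $M=2(2\Sigma-S_A)^{-1}-\Omega\succeq0$ and take $g\sim\mathcal N(0,M/m)$. For $j\in H\setminus A$,

$$\operatorname{Var}(g_j)/b_j^2=s_jM_{jj}=2x_j-s_j\Omega_{jj}\ge\tfrac43-1.$$

Also,

$$\operatorname{tr}(\Sigma M)=\operatorname{tr}\big(S_A(2\Sigma-S_A)^{-1}\big)=\sum_{j\in A}x_j\le4|A|.\qquad∎$$

With rank-one updates, the search costs $O(p^3)$ arithmetic operations. It is in the spirit of exchange algorithms for optimal design (Fedorov, 1972), and its determinant is the one appearing in maximum-entropy knockoffs (Gimenez and Zou, 2019).

## 4 The power of conditionally valid methods

### 4.1 The upper bound

**Theorem 4.1.** *For each $\varepsilon\in(0,1)$ there is a constant $C$, depending only on $\varepsilon$, with the following property. Let $n\ge\max\{\|\beta\|_0,\log p\}$, and suppose that either*

1. *$m\ge Cn\log p$, or*
2. *$m\ge Cn$ and $m\beta_j^2\ge\Omega_{jj}$ for every nonnull $j$.*

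*Then every conditionally valid method, with either selection rule, obeys*

$$(1-q-\varepsilon)\,\mathbb E_\beta R\le K(m)+C.$$

The factor $1-q$ appears because $R$ includes the false discoveries that the rules are allowed to make.

We begin by putting both rules in a common form. For $r=1,\dots,p$, define $V$-measurable thresholds $\alpha_{jr}$ as follows. For BHq, let $\alpha_{jr}=qr/p$. For signed statistics, let $\alpha_{jr}=1/2$ if $|W_j|$ is nonzero and among the $r$ largest magnitudes, with ties broken by index, and let $\alpha_{jr}=0$ otherwise. In both cases, $\alpha_{jr}\le1/2$ and $\sum_j\alpha_{jr}\le r$. Set

$$\xi_{jr}=\frac{\mathbf 1\{P_j\le\alpha_{jr}\}-\alpha_{jr}}{1-\alpha_{jr}}\in[-1,1],\qquad \xi_{j0}=0.$$

Take $\hat r=R$ for BHq and $\hat r=\#\{j:|W_j|\ge\tau\}$ for signed statistics, with $\hat r=0$ if nothing is selected. The definitions of the two rules give

$$\hat r\le2R,\qquad \xi_{j\hat r}\le\mathbf 1\{j\in\hat{\mathcal S}\},\qquad \sum_j\xi_{j\hat r}\ge(1-q)R. \tag{4.1}$$

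Suppose that $\{P_j\le\alpha_{jr}\}$ has probability $\pi$ given a $\sigma$-field $\mathcal F$ for which $V$ is measurable. Since $e^x\le1+x+x^2$ on $[-1,1]$,

$$\log\mathbb E[e^{u\xi_{jr}}\mid\mathcal F]\le2u(\pi-\alpha_{jr})_++u^2(\pi+2\alpha_{jr})\qquad(0\le u\le1). \tag{4.2}$$

Fix $a=\varepsilon/46$ and $c_a=a^{-1}\log(2/a^2)$. Define the *excess* of a set of variables by

$$\Delta(J)=\max_{0\le r\le p}\Big\{\sum_{j\in J}\xi_{jr}-7ar\Big\}.$$

We bound the excess first for variables crossed by a short path, and then for variables too weak to be seen individually.

**Lemma 4.2.** *Let $v^\top\Sigma v\le1/8$. If each $j\in J$ has $\beta_j+t_jv_j=0$ for some $t_j\in[0,1]$, then*

$$\mathbb E_\beta\Delta(J)\le nv^\top\Sigma v/a+c_a.$$

*Proof.* Fix $r\ge1$, and put $u_j=(1+t_j)a$ and $E_j=\exp(u_j\xi_{jr}-3u_j^2\alpha_{jr})$. By (2.1) and (4.2), $E_j$ has conditional mean at most one given $(V,P_{-j})$ under the parameter $\beta+t_jv$.

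Apply Lemma 3.2 to the path $\beta+tv$ with $\rho=1$. Here $\lambda(\lambda-1)(t-u)^2=(1+t)(1+u)\le4$, so Lemma 3.1 allows $\ell=nv^\top\Sigma v$. Since $E_j^{1/(1+t_j)}\ge\exp(a\xi_{jr}-6a^2\alpha_{jr})$, we obtain

$$\mathbb E_\beta\exp\Big(a\sum_{j\in J}\xi_{jr}-6a^2r\Big)\le e^\ell.$$

This also holds for $r=0$. Multiplying by $e^{-a^2r}$ and summing over $r$ gives

$$\mathbb E_\beta e^{a\Delta(J)}\le e^\ell/(1-e^{-a^2})\le2e^\ell/a^2.$$

Jensen's inequality finishes the proof. ∎

**Lemma 4.3.** *Under the hypotheses of Theorem 4.1 with $C$ large enough, the set $J_0=\{j:m\beta_j^2<\Omega_{jj}\}$ obeys $\mathbb E_\beta\Delta(J_0)\le c_a+9$.*

*Proof.* Much as in Barber, Candès and Samworth (2020), we compare each variable with an exact null through a likelihood ratio. Let $\mathcal F_j=\sigma(V,P_1,\dots,P_{j-1})$ and

$$\eta_{jr}=\big(\mathbb P_\beta(P_j\le\alpha_{jr}\mid\mathcal F_j)-(1+a)\alpha_{jr}\big)_+.$$

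We claim that $\mathbb E_\beta\eta_{jr}\le3p^{-2}$ for $j\in J_0$. In case 2 of the theorem, $J_0$ contains only nulls and $\eta_{jr}=0$.

In case 1, let $\theta=\beta-(\beta_j/\Omega_{jj})\,\Omega_{\cdot j}$. Then $\theta_j=0$, and the squared distance in Lemma 3.1 is $\beta_j^2/\Omega_{jj}<1/m$. Define $\gamma$ by $e^{2\gamma}=1+a$, and let $\lambda=1+4\gamma^{-1}\log p$. As $n\ge\log p$, a large $C$ ensures that $\lambda(\lambda-1)/m\le1/2$ and $n\lambda/m\le\gamma/2$. Markov's inequality and (3.1) now give

$$\mathbb P_\beta\big(d\mathbb P_\beta/d\mathbb P_\theta>e^\gamma\big)\le e^{-(\lambda-1)(\gamma-n\lambda/m)}\le p^{-2}.$$

Hence $\mathbb E_\beta f\le e^\gamma\mathbb E_\theta f+p^{-2}$ for every $f$ with values in $[0,1]$. The same holds with $\beta$ and $\theta$ exchanged. For the event $G=\{\eta_{jr}>0\}\in\mathcal F_j$, conditional validity under $\theta$ yields

$$\mathbb P_\beta(P_j\le\alpha_{jr},\,G)\le e^\gamma\mathbb E_\theta[\alpha_{jr}\mathbf 1_G]+p^{-2}\le(1+a)\mathbb E_\beta[\alpha_{jr}\mathbf 1_G]+3p^{-2}.$$

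This proves the claim.

Let $U=\sum_{j\in J_0}\sum_{r=1}^p\eta_{jr}$, so that $\mathbb E_\beta U\le3$. By (4.2),

$$\log\mathbb E_\beta[e^{a\xi_{jr}}\mid\mathcal F_j]\le6a^2\alpha_{jr}+3a\eta_{jr}.$$

Successive conditioning gives

$$\mathbb E_\beta\exp\Big(a\sum_{j\in J_0}\xi_{jr}-6a^2r-3aU\Big)\le1.$$

Summing over $r$ as before, $\mathbb E_\beta e^{a\Delta(J_0)-3aU}\le2/a^2$. The result follows from Jensen's inequality. ∎

*Proof of Theorem 4.1.* Take $C\ge32/a^4$ and large enough for Lemma 4.3. Run Algorithm 1 with $b=\beta$. Then $H$ is the complement of $J_0$, and $|A|\le K(m)\le\|\beta\|_0\le n$.

Draw the vector $g$ of Lemma 3.4 independently of everything else. Set $v=g/a$ if $g^\top\Sigma g\le a^2/8$, and $v=0$ otherwise. By (3.5) and Markov's inequality, the second case has probability at most $32|A|/(a^2m)\le a$.

Partition $H\setminus A$ into three sets. Let $J_+$ and $J_-$ contain the variables that become null along $\beta+tv$ and $\beta-tv$, respectively, for some $t\in(0,1]$. Let $J_*$ contain the rest, namely those with $|v_j|<|\beta_j|$. Because $\operatorname{Var}(g_j)\ge\beta_j^2/3$, we have $\mathbb P(|g_j|<a|\beta_j|)\le2a$. Each variable thus belongs to $J_*$ with probability at most $3a$. Since $v$ is independent of $\hat{\mathcal S}$,

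$$\mathbb E|\hat{\mathcal S}\cap J_*|\le3a\,\mathbb E_\beta R.$$

Lemma 4.2, applied conditionally on $v$, gives

$$\mathbb E[\Delta(J_+)+\Delta(J_-)]\le\frac{8n|A|}{a^3m}+2c_a\le a|A|+2c_a.$$

Now split the sum in (4.1) over $A$, $J_*$, $J_+$, $J_-$ and $J_0$:

$$(1-q)R\le|A|+|\hat{\mathcal S}\cap J_*|+\Delta(J_+)+\Delta(J_-)+\Delta(J_0)+21a\hat r.$$

Taking expectations and using $\hat r\le2R$ and Lemma 4.3,

$$(1-q-45a)\,\mathbb E_\beta R\le(1+a)K(m)+3c_a+9.$$

Divide by $1+a$, and note that $(1-q-45a)/(1+a)\ge1-q-46a=1-q-\varepsilon$. Enlarging $C$ to at least $3c_a+9$ completes the proof. ∎

### 4.2 Comparison with knockoffs

We describe two filters. Both use the Gaussian construction of Candès et al. (2018) and the knockoff+ threshold. Both use the statistics

$$W_j=b_j(\boldsymbol X_j-\tilde{\boldsymbol X}_j)^\top y,$$

which obey the flip-sign property for any fixed $b$ and vanish when $s_j=0$.

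- The **tuned filter** uses $N$ observations and takes $b=\beta$. It sets $s_j=1/(m\beta_j^2)$ on a set $D$ attaining $K(m)$, and $s_j=0$ elsewhere.
- The **data-driven filter** uses $2N$ observations. From the first $N$, it computes $b=\Omega\boldsymbol X^\top y/N$ and runs Algorithm 1 with $m=cN/\log p$. It then generates knockoffs with $\operatorname{diag}\{s\}=S_A$ and computes $W$ on the other $N$.

Conditionally on the pilot sample, if there is one, each is an ordinary model-X knockoff filter. Both therefore control the FDR for every response distribution. For the tuned filter, $\beta$ is only a guess, and a wrong guess affects power alone.

**Theorem 4.4.** *Suppose that $\beta^\top\Sigma\beta\le B$, and let $T$ be the number of true discoveries. For $\varepsilon\in(0,1)$ there are positive constants $c,c',C$, depending only on $(B,q,\varepsilon)$, such that:*

1. *if $N\ge Cm$, the tuned filter has $\mathbb E_\beta T\ge(1-\varepsilon)K(m)-C$;*
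2. *if $N\ge\log p$, the data-driven filter has $\mathbb E_\beta T\ge(1-\varepsilon)K(c'N/\log p)-C$.*

*Proof.* Let $\mu=\mathbb E\psi''(X^\top\beta)\le1$, which is bounded below by a positive function of $B$. Gaussian integration by parts gives

$$\mathbb E[\Omega XY]=\mu\beta,\qquad \mathbb E[(X_j-\tilde X_j)Y]=\mu s_j\beta_j.$$

The response is sub-Gaussian, with norm bounded in terms of $B$.

*Part 1.* For $j\in D$, each summand of $W_j$ has mean $\mu/m$ and variance $O_B(1/m)$. Put $\delta=\min\{q/4,\varepsilon/2\}$. For large $C$, Chebyshev's inequality gives $\mathbb P(W_j\le0)\le\delta^2$. With probability at least $1-\delta$, at most $\delta|D|$ of these statistics are therefore nonpositive. If $|D|\ge4/q$, then $1+\delta|D|\le q(1-\delta)|D|$, so on this event every positive statistic is selected. Thus $\mathbb E_\beta T\ge(1-\delta)^2|D|-4/q$.

*Part 2.* If $Z$ is centered Gaussian with variance $\sigma^2$, then $ZY$ is sub-exponential with norm $O_B(\sigma)$. By Bernstein's inequality (Vershynin, 2018, Theorem 2.8.1), we can choose $c$ so that an average of $N$ copies of $ZY$ is within $\sigma/(4\sqrt m)$ of its mean, except with probability $p^{-3}$. Apply this to the pilot sample, and then conditionally to the second sample, where $b_j(X_j-\tilde X_j)$ has variance $2/m$ for $j\in A$. With probability at least $1-1/p$,

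$$|b_j-\mu\beta_j|\le\tfrac14\sqrt{\Omega_{jj}/m}\quad(\text{all }j),\qquad \Big|\frac{W_j}N-\frac{\mu\beta_j}{mb_j}\Big|\le\frac{\sqrt2}{4m}\quad(j\in A).$$

Work on this event. For $j\in H$, the first bound gives $\mu\beta_j/b_j\ge3/4$. Every $j\in A$ is therefore nonnull and has $W_j>0$, while all other statistics vanish. Hence $T\ge|A|-1/q$.

It remains to bound $|A|$ from below. Put $m'=\varepsilon\mu^2m/48$, let $s'$ attain $K(m')$, and let $D=\{j:m's'_j\beta_j^2\ge1\}$. Feasibility implies $s'_j\Omega_{jj}\le2$, so $\mu^2\beta_j^2\ge24\,\Omega_{jj}/m$ on $D$. It follows that $D\subseteq H$ and $b_j^2\ge\mu^2\beta_j^2/2$ on $D$. With $b$ held fixed, (3.5) gives

$$\frac{\mu^2}{6m'}\,|D\setminus A|\le\sum_js'_j\operatorname{Var}(g_j)\le2\,\mathbb E\,g^\top\Sigma g\le\frac{8|A|}m.$$

Thus $|D\setminus A|\le\varepsilon|A|$, and $|A|\ge(1-\varepsilon)K(m')$. Since $K\le p$, the exceptional event costs at most one in expectation. ∎

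Combining Theorems 4.1 and 4.4 answers the question of Section 1.1.

**Corollary 4.5.** *Let $n\ge\max\{\|\beta\|_0,\log p\}$ and $\beta^\top\Sigma\beta\le B$. Let $R$ be the number of discoveries of any conditionally valid method using $n$ observations. For a constant $C$ depending only on $(B,q,\varepsilon)$, Gaussian knockoffs achieve*

$$\mathbb E_\beta T\ge(1-q-\varepsilon)\,\mathbb E_\beta R-C$$

*with the following sample sizes.*

| | $n\beta_j^2\ge\Omega_{jj}$ for all nonnull $j$ | No minimum signal |
|---|---|---|
| Tuned filter | $Cn$ | $Cn\log p$ |
| Data-driven filter | $Cn\log p$ | $Cn\log^2p$ |

The first row is the like-for-like comparison, since the competitor may also know $\beta$. No constant depends on the conditioning of $\Sigma$.

## 5 Robustness

**Other designs.** The proof of Theorem 4.1 uses the covariate distribution only through (3.1). It therefore applies to fixed designs with $\boldsymbol X^\top\boldsymbol X=n\Sigma$. It also applies to any distribution with $\mathbb Ee^{v^\top X}\le e^{v^\top\Sigma v/2}$ for all $v$. Indeed, writing $e^{ch^2/2}=\mathbb E_Ze^{\sqrt c\,hZ}$ with $Z$ standard normal recovers the moment bound in Lemma 3.1. Our attainment result, Theorem 4.4, is for Gaussian covariates.

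**Multiplicative error.** Suppose that (2.1) holds only with $\Gamma\alpha$ on the right-hand side, where $\Gamma\ge1$ and $\Gamma q\le1/2$. Then the p-values $\min\{\Gamma P_j,1\}$ are conditionally valid, and BHq on them at level $\Gamma q$ makes the same selections. Theorem 4.1 holds with $\Gamma q$ in place of $q$.

**Additive error.** An exceptional event cannot be allowed. Let $W_j=1$ if the CRT p-value of variable $j$ is at most $\delta/p$, and let $W_j=0$ otherwise. Under every parameter, all null statistics vanish with probability at least $1-\delta$, so $W$ is that close to satisfying Definition 2.1. Yet in example (1.3) it finds every signal from $O(k\log(p/\delta))$ observations. Our bounds therefore do not cover methods whose null statistics are only asymptotically independent.

## 6 Discussion

In the models studied here, a design that defeats every choice of Gaussian knockoffs also defeats every other way of obtaining independent null statistics, up to logarithmic factors in the sample size. To do substantially better, one must give up conditional validity and work with the dependence. The CRT with a Bonferroni correction does so, as does conditional calibration (Fithian and Lei, 2022; Luo, Fithian and Lei, 2022).

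**Open questions.**

- *What is the best constant?* We do not know whether $\sqrt{2\pi e}$ is sharp in Theorem 3.3. The crossing inequality allows curved paths, and we have used only straight ones.
- *How many logarithms are needed?* One factor in Corollary 4.5 comes from individually invisible signals and the other from estimating $\beta$. We have not shown that both must be paid.
- *What happens for general responses?* Lemma 3.2 applies to any sufficiently regular path of conditional distributions. Whether the resulting bounds can be attained is open.

## References

Barber, R. F. and Candès, E. J. (2015). Controlling the false discovery rate via knockoffs. *Ann. Statist.* 43, 2055–2085.

Barber, R. F., Candès, E. J. and Samworth, R. J. (2020). Robust inference with knockoffs. *Ann. Statist.* 48, 1409–1431.

Benjamini, Y. and Hochberg, Y. (1995). Controlling the false discovery rate: a practical and powerful approach to multiple testing. *J. R. Stat. Soc. B* 57, 289–300.

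Bun, M. and Steinke, T. (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *Theory of Cryptography Conference*.

Candès, E., Fan, Y., Janson, L. and Lv, J. (2018). Panning for gold: 'model-X' knockoffs for high dimensional controlled variable selection. *J. R. Stat. Soc. B* 80, 551–577.

Fedorov, V. V. (1972). *Theory of Optimal Experiments*. Academic Press.

Fithian, W. and Lei, L. (2022). Conditional calibration for false discovery rate control under dependence. *Ann. Statist.* 50, 3091–3118.

Gimenez, J. R. and Zou, J. (2019). Improving the stability of the knockoff procedure: multiple simultaneous knockoffs and entropy maximization. *AISTATS*.

Goemans, M. X. and Williamson, D. P. (1995). Improved approximation algorithms for maximum cut and satisfiability problems using semidefinite programming. *J. ACM* 42, 1115–1145.

Katsevich, E. and Ramdas, A. (2022). On the power of conditional independence testing under model-X. *Electron. J. Stat.* 16.

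Li, S. and Candès, E. J. (2021). Deploying the conditional randomization test in high multiplicity problems. arXiv:2110.02422.

Li, X. and Fithian, W. (2021). Whiteout: when do fixed-X knockoffs fail? arXiv:2107.06388.

Liu, J. and Rigollet, P. (2019). Power analysis of knockoff filters for correlated designs. *NeurIPS*.

Luo, Y., Fithian, W. and Lei, L. (2022). Improving knockoffs with conditional calibration. arXiv:2208.09542.

Soloff, J. A. (2026). A local knockoff filter for controlling the boundary false discovery rate. arXiv:2612.00666.

Spector, A. and Janson, L. (2022). Powerful knockoffs via minimizing reconstructability. *Ann. Statist.* 50, 252–276.

Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

Wang, F.-Y. (1997). Logarithmic Sobolev inequalities on noncompact Riemannian manifolds. *Probab. Theory Related Fields* 109, 417–424.

Weinstein, A., Barber, R. F. and Candès, E. J. (2017). A power and prediction analysis for knockoffs with lasso statistics. arXiv:1712.06465.

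Zhang, X. (2026). Mirror and knockoff+ thresholds under dependence. arXiv:2607.17084.
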